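# On Achieving Constant Throughput in Slowly Moving MANETs under a Constant Relay Buffer Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known schemes that give every flow of an $n$-node mobile ad hoc network (MANET) a non-vanishing throughput need relay buffers of order $n$. This paper shows that a relay buffer of 16 packets is enough when nodes move slowly and packets of different flows may be combined. We consider a cell-partitioned network of sufficiently large constant density, in which nodes change cells once every $\tau$ slots. Only the relay buffer size $B_r$ is limited: the source buffer, decoder memory and delay are unrestricted, and position information is free. For $\tau=\Omega(\sqrt n)$ and every ergodic mobility model with independent uniform locations, we construct a linear code with per-flow throughput $\Theta(1)$ and $B_r=16$. When locations are redrawn independently every $\tau$ slots, and $\tau$ exceeds a constant, the construction achieves throughput $\Omega(\min\{1,\tau(B_r+\tau)/n\})$ for $B_r\ge16$. In the latter model we also prove that non-vanishing throughput requires $B_r=\Omega(n\tau)$ without coding, and $B_r\tau^3=\Omega(n)$ for any code whose nodes know current positions only within $\tau$ cells.

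## I. Introduction

A central question about mobile ad hoc networks (MANETs) is whether each flow can keep a fixed throughput as the number of nodes $n$ grows. Under the protocol model this is impossible in a static network [2]. Grossglauser and Tse [3] showed that mobility makes it possible, because a relay can carry a packet until it meets the destination. Later work can be grouped by whether it limits the storage available for this carrying.

Without a buffer constraint, the main subject has been the tradeoff between throughput and delay. Neely and Modiano [4] studied it when positions change in every slot. Lin and Shroff [5] and Ying, Yang and Srikant [6] studied slow mobility, where a packet can travel many hops before the topology changes.

With a relay buffer of $B_r$ packets, Herdtner and Chong [7] obtained a throughput bound of order $\sqrt{B_r/n}$ for packet forwarding. Liu, Xu, Shen, Jiang and Taleb [1] distinguished the relay buffer from the source buffer, of size $B_s$. For two-hop relay routing they derived the throughput capacity

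$$p_{sd}+p_{sr}\frac{B_r}{n-2+B_r},\tag{1}$$

where $p_{sd}=\Theta(1/n)$ and $p_{sr}=\Theta(1)$ at constant node density. They concluded that the relay buffer, and not the source buffer, determines capacity, and that it must grow linearly in $n$ to sustain a non-vanishing throughput.

Published coding results do not remove this requirement. The codes of [6], [8] act within a single flow and address delay. Coding across flows gives a constant-factor gain in a cell-partitioned example [9], and at most a constant-factor gain in static random networks [10]. Coding has recently been shown to beat routing in fixed undirected networks [11], where the worst-case gain is logarithmic [12].

### A. Motivation

Formula (1) describes one routing scheme, while the conclusion drawn from it concerns the network itself. We therefore ask whether mobility can provide constant throughput when relays have almost no room to carry anything.

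The separation of buffers in [1] suggests an approach. A source can hold its own packets for a long time and send combinations of them in many different topologies. Relays can mix these combinations and pass them on at once. Data then waits only at its two endpoints. The difficulty is to make all flows decodable with a bounded number of short-range transmissions per packet, without losing even a logarithmic factor.

### B. Our Contributions

All results concern the model of Section II. It limits the relay buffer, but not the source buffer, decoder memory or delay, and it does not charge for control information. Positions are fixed during epochs of $\tau$ slots.

- We prove that $B_r=16$ suffices for throughput $\Theta(1)$ when $\tau=\Omega(\sqrt n)$, under every uniform type mobility model (Theorem 1(a)). This is the order attained with infinite buffers. No relay keeps any data from one epoch to the next.
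- Under i.i.d. mobility, for $B_r\ge16$ and $\tau$ above a constant, we achieve throughput $\Omega(\min\{1,\tau(B_r+\tau)/n\})$ (Theorem 1(b)). Uncoded schemes achieve only $O(n^{-1/3})$ with bounded relay buffers (Theorem 3), so the coding gain can be polynomial.
- Under i.i.d. mobility we bound the throughput of all codes (Theorem 2). It follows that sublinear relay buffers can support non-vanishing throughput if and only if $\tau\to\infty$.

Several ingredients come from earlier work. Serving several receivers with one sum, after they have overheard each other's packets, is standard [13]. Waiting for matching network states is the idea of ergodic interference alignment [14] and of coding across topologies [15]. A low-rank correction step also appears in [12].

Our relay computation has the structure of the fast multipole method [16], and it uses the low rank of low-degree kernels, as does [17]. The folded Wronskian argument is due to Guruswami and Kopparty [18]. The relay paths are percolation highways [19], built by the method of [20]. Theorem 2 adapts the delayed-feedback converse of [21] and the conditioning argument of [22]. The main new step is the pair of Lemmas 2 and 3, which lets one transmission serve all distance scales at once.

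Section II gives the model. Section III develops the coding framework, and Section IV derives the throughput bounds. Section V discusses special cases and limitations, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. System Models

*Network Model:* There are $n$ nodes on a torus of $m\times m$ cells, with $m\ge20$ and $128\le n/m^2\le\bar d$ for a constant $\bar d$. The distance between two cells is the larger of their horizontal and vertical offsets.

*Mobility Model:* Slots are grouped into *epochs* of $\tau$ slots, and nodes change cells only between epochs. Mobility is of *uniform type* if the sequence of network configurations is stationary and ergodic, and the $n$ locations in each epoch are independent and uniform. It is *i.i.d.* if different epochs are also independent.

*Traffic Model:* As in [1], the $n$ unicast flows are given by a derangement of the nodes. A packet is an element of a field $\mathbb F$ of order $2^\ell$, where $\ell\ge2\log_2n+2$.

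*MAC Model:* We use the equivalence class timetable of [1], with a range of one cell. Only the following properties are needed.

- Every cell is active at least once in any $\kappa$ consecutive slots, where $\kappa$ is a constant.
- In an active cell, one node may send one packet to one node in the same or an adjacent cell. The scheme chooses both nodes.
- A node receives at most one packet per slot.

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\bar d$, and $[i]=\{1,\dots,i\}$.

### B. Buffer Constraint

Each node has a read-only *source buffer*, which holds its own message of $B_s$ packets. Messages are independent and uniform. Each node also has a *relay buffer*, initially empty, which holds $B_r$ elements of $\mathbb F$.

A transmitted packet may be any function of these two buffers. The new content of the relay buffer may be any function of the two buffers and the packet just received.

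Received packets are also passed to the node's *decoder*, which knows the node's own message. Nothing held by the decoder is ever transmitted. Thus all data that a node may later send, apart from its own message, counts against $B_r$.

### C. Coding Schemes

The transmitter, receiver and coding functions used in a cell may depend on the following *control information*:

- a common random seed;
- all positions in earlier epochs;
- the current positions of the nodes within distance $\tau$, which is as far as a signal can travel in one epoch.

These choices do not depend on the messages. Decoders know the seed and all positions. The cost of distributing and storing control information is not counted.

A scheme is *uncoded* if every transmitted or stored element is a copy of a message packet whose identity is determined by the seed and the positions.

### D. Performance Metrics

A throughput $T$ is *achievable* if there are schemes of duration $t\to\infty$ slots, with $B_s\ge Tt$, in which all destinations decode correctly with probability tending to one. The *throughput capacity* $T_c$ is the supremum of the achievable throughputs. Clearly $T_c\le1$.

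## III. Coding Framework

Consider two flows with packets $w_1$ and $w_2$. Suppose that source 1 meets destination 2 in one epoch, and source 2 meets destination 1 in another. After these two local transmissions, the single packet $w_1+w_2$ serves both flows.

We do the same for groups of $k$ flows: each destination will learn the sum of the packets of the other $k-1$ flows. When $k=\Theta(n)$, the total of all $k$ packets can then be spread over the network at constant cost per flow. Repeating the two-flow exchange along a binary tree would cost a factor $\log k$. This section avoids that factor.

Assume $\tau\ge480\kappa$, and put $b=\lfloor\tau/(12\kappa)\rfloor$. Let $h\ge0$ be the largest integer with $40\cdot2^h\le b$ and $20\cdot2^h\le m$. Set

$$k=4^h,\qquad L=10\cdot2^h,\qquad J=\lfloor m/(2L)\rfloor^2 .$$

Fix $J$ disjoint squares of $2L\times2L$ cells, called *tiles*. Every node in a tile knows all current positions in that tile, and

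$$c\min\{\tau^2,n\}\le k\le \frac{m^2}{400},\qquad J\ge\frac{m^2}{1600k}.\tag{2}$$

Each flow shares a node with at most two other flows. Hence the flows are covered by three maximal sets of node-disjoint flows, each of size between $n/3$ and $n/2$. Covering each set by two subsets gives six *classes*, each consisting of exactly $n'=\lceil n/4\rceil$ node-disjoint flows. The classes will be served one after another, so we now fix one class.

### A. Computing inside a Tile

An *array computation* takes place on the grid $[L]^2$. Each vertex receives at most two field elements from its western neighbor, at most two from its southern neighbor, and at most one external input. It sends at most two linear combinations of these east, at most two north, and at most one to an external output.

In each epoch, every flow of the class *nominates* its source or its destination by a fair coin. A cell is *good* if it contains both a nominated source and a nominated destination.

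**Lemma 1.** *In each epoch, a given tile is usable with probability at least $1/2$, in the following sense. The vertices of $[L]^2$ can be assigned distinct good cells of the tile so that any $b$ array computations can be completed within the epoch. The input and output of a vertex may be attached to any nodes in its cell. All transmissions stay in the tile, and only nominated sources act as relays, each storing at most 16 packets. Usability and the assignment depend only on the set of good cells.*

*Proof:* See Appendix A.

Suppose that $k$ vertices are prescribed, each with a role, source or destination. A usable tile *recruits* by choosing, in each corresponding cell, a uniformly random nominated node of the prescribed role.

A flow nominates only one node, so the $k$ recruited flows are distinct. Let $\mathcal G$ be the set of ordered $k$-tuples of distinct flows of the class, which we call *groups*. The flows of the class are exchangeable. Therefore, given the set of good cells, **the recruited group is uniform on $\mathcal G$, whatever roles were prescribed**. This is what allows the same group to return later with different roles.

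### B. Linear Maps That Fit in a Tile

Let $\mathcal X=(\mathbb F_2^2)^h$ be a set of $k$ *sites*. A site $x=(x_1,\dots,x_h)$ has $h$ two-bit digits, and we write $x_{<j}=(x_1,\dots,x_{j-1})$. For $s\ne x$, let $j(s,x)$ be the largest index at which they differ. Write $s\prec x$ if, at this index, $s$ has digit $00$ and $x$ has digit $11$.

For $t\ge0$ define

$$\mathcal M_t=\{I\subseteq[t]:\ |I\cap[i]|\le i/16\text{ for every }i\le t\}.\tag{3}$$

List the bits of $j$ digits as $y_1,\dots,y_{2j}$, starting with the first digit. Let $\mathcal P_j$ be the $\mathbb F$-span of the functions $y^I=\prod_{i\in I}y_i$ with $I\in\mathcal M_{2j}$. The family $\mathcal M_{2j}$ is closed under taking subsets, so $\mathcal P_j$ is invariant under translations.

An *admissible kernel* is a function on the pairs $s\prec x$ of the form

$$\psi(s,x)=\psi^{(j)}\big((s+x)_{<j}\big),\qquad j=j(s,x),$$

where $\psi^{(j)}\in\mathcal P_{j-1}$ for each $j\in[h]$.

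**Lemma 2.** *There are distinct vertices $\mathrm{in}(x),\mathrm{out}(x)\in[L]^2$, for $x\in\mathcal X$, with the following property. For every admissible kernel $\psi$, some array computation takes inputs $X_s$ at $\mathrm{in}(s)$ and produces at each $\mathrm{out}(x)$ the output*

$$Y_x=\sum_{s\prec x}\psi(s,x)X_s .\tag{4}$$

*Proof:* See Appendix B.

### C. Alignment across Epochs

A site will be occupied by the source or by the destination of its flow, but never by both. Every epoch therefore omits some terms of (4). The next lemma shows that admissible kernels can make up for these omissions at a constant loss of rate.

Let $\gamma$ generate $\mathbb F^*$. Split the distinct elements $1,\gamma,\dots,\gamma^{2k^2-1}$ into $k$ runs $A_\chi$ of $2k$ consecutive powers. The runs are indexed by the $k$ linear forms $\chi:\mathcal X\to\mathbb F_2$. Put

$$r=\lceil2^{-18}k^2\rceil .$$

**Lemma 3.** *There are admissible kernels $\psi_a$, one for each $a\in\bigcup_\chi A_\chi$, such that for all $s\prec x$ and all integers $i$ with $|i|<r$,*

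$$\sum_\chi\sum_{a\in A_\chi}a^i\,\chi(s+x)\,\psi_a(s,x)=\begin{cases}1,&i=0,\\0,&i\ne0.\end{cases}\tag{5}$$

*Proof:* See Appendix C.

Label the flows of a group by the elements of $\mathcal X$. For each of the 12 ordered pairs $(u,v)$ of distinct digits, fix a permutation of $\mathbb F_2^2$ that sends $u$ to $00$ and $v$ to $11$. Applied to every digit, it gives a permutation $\pi$ of $\mathcal X$, called a *layout*.

A *type* is a triple $(\pi,\chi,e)$ with $e\in\mathbb F_2$, so there are $24k$ types. In this type, the flow labeled $g$ has site $x=\pi(g)$. Its source is attached to $\mathrm{in}(x)$ if $\chi(x)\ne e$. Its destination is attached to $\mathrm{out}(x)$ if $\chi(x)=e$.

**Corollary 1.** *Suppose that every flow of a group has $r$ packets. Then $2k$ array computations of each type suffice for every destination to learn, for every $i$, the sum of the $i$-th packets of the other $k-1$ flows.*

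*Proof:* Fix a layout, and let $w_{s,0},\dots,w_{s,r-1}$ be the packets of the flow with site $s$. For each $\chi$, $e$ and $a\in A_\chi$, perform (4) with kernel $\psi_a$. An attached source supplies $w_s(a)=\sum_i w_{s,i}a^i$, and all other inputs are zero.

For each $\chi$, the destination with site $x$ is attached when $e=\chi(x)$. The attached sources are then exactly those with $\chi(s+x)=1$. Hence, for every $a\in A_\chi$, this destination receives

$$Y_{x,a}=\sum_{s\prec x}\chi(s+x)\,\psi_a(s,x)\,w_s(a).$$

By (5), for $0\le i<r$,

$$\sum_\chi\sum_{a\in A_\chi}a^{-i}Y_{x,a}=\sum_{s\prec x}w_{s,i}.$$

For distinct labels $g$ and $g'$, exactly one layout satisfies $\pi(g)\prec\pi(g')$. Adding the results of the 12 layouts completes the proof. ∎

The total is $48k^2=O(r)$ array computations. Each flow therefore pays a constant cost per packet, independent of $k$.

## IV. Performance Analysis

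### A. Achievable Throughput

**Theorem 1.** *In the model of Section II, let $\tau\ge480\kappa$ and $B_r\ge16$.*

*(a) Under every uniform type mobility model,*

$$T_c\ge c\min\Big\{1,\frac{\tau^2}{n}\Big\}.\tag{6}$$

*This is achieved by a linear scheme in which no relay keeps data between epochs. In particular, $T_c=\Theta(1)$ when $\tau=\Omega(\sqrt n)$.*

*(b) Under i.i.d. mobility,*

$$T_c\ge c\min\Big\{1,\frac{\tau(B_r+\tau)}{n}\Big\}.\tag{7}$$

It remains to deliver the group totals. Each source produces a stream of *coded packets*. These are independent, uniformly random linear combinations of its message packets, with coefficients taken from the seed. *Opening a row* for a group means assigning to that row the next unused coded packet of each of its $k$ flows.

Let $\sigma$ denote the minimum in (6) for part (a), and the minimum in (7) for part (b).

**Lemma 4.** *Under the assumptions of Theorem 1, there is a procedure lasting $N$ epochs such that, with probability tending to one as $N\to\infty$:*

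1. *at most $2JNb/|\mathcal G|$ rows are opened for each group;*
2. *each destination of the class receives the sums of at least $c\sigma N\tau$ rows that contain its flow.*

*In case (a), no relay keeps data between epochs.*

*Proof:* See Appendix D.

*Proof of Theorem 1:* Keep the network fixed and let $N\to\infty$. Each class is served in two phases, and the first is the procedure of Lemma 4.

Divide the rows of each group into batches of $r$, padding the last batch with zeros. With probability tending to one, every group has at most $3JNb/(r|\mathcal G|)$ batches. To apply Corollary 1 to all of them, each pair of a group and a type needs at most

$$\frac{6kJNb}{r|\mathcal G|}\tag{8}$$

array computations.

The second phase lasts $N'=2^{28}N$ epochs. In each epoch, each tile draws a uniformly random type. If the tile is usable, it recruits with the roles of that type. It then performs up to $b$ of the pending computations for the resulting group and type. Different tiles recruit disjoint sets of flows, so the pending list is determined by earlier epochs.

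A given group and type occur in a given tile and epoch with probability at least $1/(48k|\mathcal G|)$. The configurations, together with the independent coins, form an ergodic process. Hence, with probability tending to one, every pair is offered at least

$$\frac{JN'b}{96k|\mathcal G|}$$

computations. This exceeds (8), because $576k^2/r<2^{28}$.

Each destination now knows the sum of the other flows' packets in every row that contains its flow. By Lemma 4, it recovers at least $c\sigma N\tau$ of its own coded packets. Which packets it recovers is independent of their coefficients. They therefore determine a message of $B_s=\lfloor c\sigma N\tau/2\rfloor$ packets with probability tending to one.

The six classes take $6(N+N')\tau$ slots in total, which proves both bounds. ∎

### B. Upper Bounds

The next theorem shows that slow motion is necessary for such a result.

**Theorem 2.** *In the model of Section II with i.i.d. mobility, let $\tau\ge1$, $B_r\ge1$ and $B_r\tau^3\le n/2$. Then, over all linear and nonlinear codes,*

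$$T_c\le\frac{C}{\ln\big(n/(B_r\tau^3)\big)}.\tag{9}$$

*Proof:* See Appendix E.

For comparison we also bound uncoded schemes. The proof is the usual distance count of [5]–[7].

**Theorem 3.** *In the model of Section II with i.i.d. mobility, every throughput achievable by uncoded schemes, including those with multiple hops and replication, satisfies*

$$T\le C\Big(\frac{B_r+\tau}{n\tau}\Big)^{1/3}.\tag{10}$$

*Proof:* See Appendix F.

**Corollary 2.** *Consider i.i.d. mobility with epoch length $\tau=\tau(n)$. There are relay buffer sizes $B_r=o(n)$ with $\liminf_{n\to\infty}T_c>0$ if and only if $\tau(n)\to\infty$.*

*Proof:* If $\tau\to\infty$, take $B_r=\max\{16,\lceil n/\tau\rceil\}$ in (7). Otherwise $\tau$ is bounded along a subsequence. There (9) gives $T_c\to0$ whenever $B_r=o(n)$. ∎

## V. Case Studies and Discussions

**I.i.d. mobility.** Table I lists the relay buffer sizes needed for non-vanishing throughput. Longer epochs increase the buffer that uncoded schemes require, but they reduce the buffer that suffices with coding. For $\tau=\Omega(\sqrt n)$ and $B_r=16$, coding improves throughput by a factor $\Omega(n^{1/3})$.

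*Table I. Relay buffer size for non-vanishing throughput under i.i.d. mobility.*

| Epoch length | Necessary without coding | Necessary with coding | Sufficient with coding |
|---|---|---|---|
| $\tau=1$ | $\Omega(n)$ | $\Omega(n)$ | $O(n)$, by (1) |
| $\tau\to\infty$, $\tau=o(\sqrt n)$ | $\Omega(n\tau)$ | $\Omega(n/\tau^3)$ | $O(n/\tau)$ |
| $\tau=\Omega(\sqrt n)$ | $\Omega(n\tau)$ | — | $16$ |

**Random walk mobility.** Suppose that every node takes one step per epoch of the random walk used in [1], starting from a uniform cell. The joint chain is irreducible and aperiodic, so Theorem 1(a) applies. Constant throughput with $B_r=16$ is possible once the time spent in a cell is comparable to the time a signal needs to cross the network.

**Costs of the scheme.** The scheme waits for individual groups to recur. Its delay and source buffer are therefore exponential in $k\log n$, and its throughput constant is very small.

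A decoder also holds combinations involving other flows until it can cancel them. When the throughput is $\Theta(1)$, this data is at most a constant multiple of the size of the message being received. Theorem 1 thus bounds the storage used for relaying, and not the total memory of a node.

## VI. Conclusion

This paper showed that linear relay buffers are not needed for constant throughput in slowly moving MANETs, provided that endpoint memory and delay are unrestricted and position information is free. With epochs of $\Omega(\sqrt n)$ slots, 16 packets per relay suffice. Under i.i.d. mobility, sublinear relay buffers suffice exactly when the epoch length tends to infinity.

Two questions remain open. The first is to close the gap between $n/\tau^3$ and $n/\tau$ in Table I. The second is whether constant throughput with constant relay buffers is possible with polynomial delay.

## Appendix A: Proof of Lemma 1

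*Bad cells.* Call a cell bad if it is not good. The $n'$ nominated (role, cell) pairs are independent and uniform over $2m^2$ values. If $t$ given cells are all bad, each of them lacks one of the two roles. This has probability at most

$$2^t e^{-tn'/(2m^2)}\le p^t,\qquad p=2e^{-16}.$$

*Tracks.* Give the tile coordinates $(u,v)\in[2L]^2$. Consider walks in the tile that start anywhere in row 1 and use the steps *up* $(0,1)$, *right* $(1,0)$ and *back* $(-1,-1)$. A walk *escapes* if it ends with an up step from row $2L$. Its *cost* is the number of up steps taken from good cells.

If a walk of cost less than $L$ escapes, then so does a self-avoiding one. Suppose the latter has $U\ge2L$ up steps. It then has $U-2L$ back steps and fewer than $U$ right steps, so there are at most $2L\cdot3^{3U}$ such walks. At least $U/2$ of its up steps start from distinct bad cells. The probability that such a walk exists is therefore at most

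$$2L\sum_{U\ge2L}3^{3U}2^Up^{U/2}<\frac14,$$

since $54\sqrt p<1/30$.

Suppose that no such walk exists. For $j\in[L]$, let $F_j(u)$ be the highest row reachable in column $u$ at cost less than $j$. Then:

- the cell $(u,F_j(u))$ is good, since otherwise a further up step would be free;
- $F_{j+1}(u)>F_j(u)$ for $j<L$, by one more up step;
- $F_j(u+1)-F_j(u)\in\{0,1\}$, by the right and back steps.

The graphs of $F_1,\dots,F_L$ are disjoint *horizontal tracks*. Exchanging the coordinates gives *vertical tracks* $\{(G_i(v),v)\}$ with $G_1<\dots<G_L$. Both families exist with probability at least $1/2$, and we then call the tile usable.

*Crossings.* The function $u\mapsto u-G_i(F_j(u))$ has increments in $\{0,1\}$. It is nonpositive at $u=1$ and nonnegative at $u=2L$, so it has a zero. This gives a cell $z_{ij}$ common to vertical track $i$ and horizontal track $j$. Assign this cell to vertex $(i,j)$.

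The same function is strictly decreasing in $i$. Hence $z_{1j},\dots,z_{Lj}$ occur in this order along horizontal track $j$. The symmetric statement holds on the vertical tracks.

*Schedule.* Choose one nominated source in each track cell as its relay. The values on an array edge are forwarded unchanged along the track between the two corresponding crossings. Each cell lies on at most one track of each family, and each hop increases $u+v$ by 1 or 2.

Divide the epoch into rounds of $6\kappa$ slots; there are at least $2b$ rounds. Cell $(u,v)$ handles computation $t\in\{0,\dots,b-1\}$ in round $t+u+v$. This is at most $b+4L\le2b$.

All track values that the cell needs were sent in one of the two preceding rounds. The cell collects at most one input, delivers at most one output, and forwards at most four values. Its six activations in the round suffice for this. A relay holds track values of at most three computations and one input, that is, at most 13 packets. ∎

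## Appendix B: Proof of Lemma 2

Let $\rho_j=|\mathcal M_{2j}|$. Every $I\in\mathcal M_{2j}$ has $|I|\le j/8$, so

$$\rho_j\le\sum_{I\subseteq[2j]}16^{j/8-|I|}=\big(\sqrt2\,(17/16)^2\big)^j\le1.6^j.\tag{11}$$

*The circuit.* A *level-$j$ block* is the set of all sites with given digits above index $j$. For $j\ge1$, a block $Q$ has four children $Q_{00},Q_{01},Q_{10},Q_{11}$, according to digit $j$. Define

$$U_{Q,I}=\sum_{s\in Q}s^IX_s\quad(I\in\mathcal M_{2j}),\qquad f_Q(x)=\sum_{s\notin Q,\ s\prec x}\psi(s,x)X_s\quad(x\in Q).$$

We regard $f_Q$ as a function of the first $j$ digits.

Fixing digit $j$ maps $\mathcal P_j$ into $\mathcal P_{j-1}$. Hence each $U_{Q,I}$ is a linear combination of the $U$-values of the children of $Q$.

For the root, $f_Q=0$. For a child $Q'$ of $Q$, the function $f_{Q'}$ is the restriction of $f_Q$, with the additional term

$$\sum_{s\in Q_{00}}\psi^{(j)}(s_{<j}+x_{<j})X_s$$

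when $Q'=Q_{11}$. Expanding $\psi^{(j)}(s_{<j}+x_{<j})$ gives only products $s^Ix^{I'}$ with $I,I'\in\mathcal M_{2j-2}$. By induction, $f_{Q'}\in\mathcal P_{j-1}$. Its coefficients are linear in those of $f_Q$ and, when $Q'=Q_{11}$, in the $U$-values of $Q_{00}$.

Call the $\rho_j$ values $U_{Q,I}$ the *up gates* of $Q$, and the $\rho_j$ coefficients of $f_Q$ its *down gates*. The root needs no gates. For a single site $x$, the up gate is $X_x$ and the down gate is $Y_x$.

*The placement.* Put $L_0=2$ and $L_j=2L_{j-1}+2\rho_j$. By (11),

$$L_h\le2^h\Big(2+2\sum_{j\ge1}0.8^j\Big)=L.$$

A level-$j$ block with offset $(\alpha,\alpha')$ occupies the square $(\alpha,\alpha')+[L_j]^2$. The root has offset $(0,0)$. Relative to the offset of a level-$j$ block, place

- its $i$-th down gate at $(i,i)$;
- its $i$-th up gate at $(L_j-\rho_j+i,\ L_j-\rho_j+i)$;
- the offset of its child $Q_{uv}$ at $(\rho_j+uL_{j-1},\ \rho_j+vL_{j-1})$.

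Every gate then lies strictly northeast of all gates on which it depends. Let $\mathrm{in}(x)$ and $\mathrm{out}(x)$ be the positions of the up and down gates of $\{x\}$.

*The wiring.* Give each gate two wires inside the square of its block's parent. A horizontal wire carries the gate's value from the gate to the eastern side. A vertical wire runs from the southern side to the gate and accumulates the gate's value.

If gate $g'$ depends on gate $g$, then the horizontal wire of $g$ crosses the vertical wire of $g'$. The required multiple of $g$ is added at that crossing.

A row of the array contains gates of only one level, and at most one gate from each block. Two wires in that row can overlap only if their blocks have the same parent. Only two children of a parent meet the row. So each horizontal edge carries at most two values, and the same holds for vertical edges. This is an array computation. ∎

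## Appendix C: Proof of Lemma 3

The levels can be treated separately. Fix $j$, and write $t=2j-2$ and $\mathcal P=\mathcal P_{j-1}$. For $y\in\mathbb F_2^t$ put

$$\bar\chi(y)=\chi(y,11,00,\dots,00),\qquad E_\chi=\bar\chi\,\mathcal P .$$

If $s\prec x$ and $j(s,x)=j$, then $\chi(s+x)=\bar\chi((s+x)_{<j})$. As $\chi$ varies, $\bar\chi$ runs through all affine functions $\mathbb F_2^t\to\mathbb F_2$ equally often.

*Step 1: two dimension estimates.* Let $\mathcal P^+$ be spanned by the monomials $y^I$ with $|I\cap[i]|\le i/16+1$ for all $i\le t$. It contains every $E_\chi$. Adding 16 to every index maps these sets $I$ injectively into $\mathcal M_{t+16}$. Hence

$$\dim\mathcal P^+\le|\mathcal M_{t+16}|\le2^{16}|\mathcal M_t|=2^{16}\dim\mathcal P .$$

Also, $\bar\chi\mathcal P+(1+\bar\chi)\mathcal P\supseteq\mathcal P$. Pairing each affine function with its complement gives

$$\frac1k\sum_\chi\dim E_\chi\ge\frac12\dim\mathcal P\ge2^{-17}\dim\mathcal P^+ .\tag{12}$$

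*Step 2: an evenly covered subspace that contains the constants.* We use the standard extremal argument behind Harder–Narasimhan filtrations. For subspaces $V\subseteq\mathcal P^+$ define

$$\Phi(V)=\frac1k\sum_\chi\dim(V\cap E_\chi)-2^{-17}\dim V .$$

This function satisfies $\Phi(V+V')+\Phi(V\cap V')\ge\Phi(V)+\Phi(V')$. A sum of maximizers is therefore a maximizer, so there is a unique largest maximizer $V$. By (12), $\Phi(\mathcal P^+)\ge0=\Phi(0)$, and hence $V\ne0$.

Translations of $y$ preserve $\mathcal P^+$ and permute the spaces $E_\chi$. By uniqueness, they preserve $V$.

Take a nonzero $f\in V$, and let $y^I$ be a monomial of maximum degree in $f$. Apply the difference operators $f(y)\mapsto f(y+\mathbf e_i)+f(y)$ for all $i\in I$, where $\mathbf e_i$ is the $i$-th unit vector. The result is a nonzero constant, and it lies in $V$. Thus $1\in V$.

*Step 3: interpolation.* Let $f_a$ range over $V\cap E_\chi$ for each $a\in A_\chi$. We claim that the linear map

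$$(f_a)_a\longmapsto\Big(\sum_a a^if_a\Big)_{0\le i\le2r-2}\in V^{2r-1}\tag{13}$$

is onto. The argument is that of [18].

If it is not onto, a nonzero functional vanishes on its image. View this functional as a polynomial in $z$ of degree at most $2r-2$ with coefficients in $V^*$. Write it as $\sum_{u=1}^wp_u(z)\omega_u$, where the polynomials $p_u$ are linearly independent and so are the functionals $\omega_u$. Then $1\le w\le\dim V\le k$, and

$$\sum_{u=1}^wp_u(a)\,\omega_u(f)=0\qquad(a\in A_\chi,\ f\in V\cap E_\chi).\tag{14}$$

Let $V'$ be the kernel of $(\omega_1,\dots,\omega_w):V\to\mathbb F^w$. Let $w_\chi$ be the dimension of the image of $V\cap E_\chi$ under this map. The inequality $\Phi(V')\le\Phi(V)$ says that

$$\sum_\chi w_\chi\ge2^{-17}kw.\tag{15}$$

Consider the polynomial

$$D(z)=\det\big(p_u(\gamma^vz)\big)_{0\le v<w,\ 1\le u\le w}.$$

Its degree is at most $w(2r-2)$. It is nonzero: after a change of basis the $p_u$ have distinct degrees $d_u<|\mathbb F|-1$, and the leading coefficient is a nonzero multiple of the Vandermonde determinant $\det(\gamma^{vd_u})$.

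Each run $A_\chi$ has at least $k$ points $a$ for which $a,\gamma a,\dots,\gamma^{w-1}a$ all lie in $A_\chi$. At such a point, (14) shows that the matrix has nullity at least $w_\chi$. Hence $D$ vanishes there to order at least $w_\chi$. Counting zeros and using (15),

$$2^{-17}k^2w\le w(2r-2)<2^{-17}k^2w .$$

This contradiction proves the claim.

*Step 4: the kernels.* Since $1\in V$, we can choose the $f_a$ so that coordinate $r-1$ of (13) equals 1 and all other coordinates vanish. For $a\in A_\chi$, write $a^{r-1}f_a=\bar\chi\,\psi_a^{(j)}$ with $\psi_a^{(j)}\in\mathcal P$. These functions satisfy (5) for all pairs $s\prec x$ with $j(s,x)=j$. ∎

## Appendix D: Proof of Lemma 4

Both cases use the same array computation. A usable tile recruits $k$ sources at the vertices $[2^h]^2$, and opens $b$ rows for their group. Inputs are added eastward to column $2^h$, and then northward along that column. The total continues north and is copied east to the $k$ *output vertices* $(2^h,2^h)+[2^h]^2$. We call the resulting $b$ sums a *bundle*.

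In one epoch, a tile opens rows for a given group with probability at most $1/|\mathcal G|$. The first assertion of the lemma follows from the ergodic theorem.

*Case (a): immediate delivery.* In each output cell that contains destinations of the recruited flows, give the bundle to one of them, chosen uniformly.

These destinations were not nominated. Given all nominations and the positions of the nominated nodes, their positions are still independent and uniform. An output cell therefore contains one of them with probability

$$1-(1-m^{-2})^k\ge\frac{k}{2m^2}.$$

By symmetry and (2), the expected number of bundles that a given flow receives in one epoch is at least

$$\frac1{n'}\cdot\frac J2\cdot k\cdot\frac{k}{2m^2}\ge c\,\frac kn\ge c\min\Big\{1,\frac{\tau^2}n\Big\}.$$

Since $b\ge c\tau$, the ergodic theorem gives the second assertion.

*Case (b): carrying the sums.* If $B_r<\tau$ or $\tau^2>n$, case (a) already gives the claim. Otherwise put

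$$\beta=\min\{\lfloor B_r/b\rfloor,\lfloor n'/k\rfloor\}\ge1 .$$

Here $k\ge c\tau^2$, so $\beta k\ge c\min\{B_r\tau,n\}\ge c\sigma n$.

At least $n/3$ nodes are endpoints of no flow in the class. Call them *carriers*. They are not track relays, so each has room for $\beta$ bundles. Repeat the following cycle.

1. *Loading* consists of $\beta$ stages of $k$ epochs. Each usable tile offers its bundle to a uniformly chosen carrier in its first output cell, if there is one. A carrier keeps the first bundle offered to it in each stage.
2. *Unloading* lasts $m^2$ epochs. Each cell that contains a carrier and a destination of the class picks one of each uniformly. If the carrier holds a bundle involving that destination's flow, it sends one such bundle. This takes at most $b\kappa\le\tau$ slots.
3. All carriers then empty their buffers.

A given cell contains both a carrier and a destination of the class with probability at least $1/2$.

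During loading, by symmetry, a given carrier receives an offer in a given epoch with probability at least $J/(4n)\ge c/k$. It therefore obtains a bundle in each stage with probability at least $c$, independently across stages. Whether it receives an offer depends only on the good cells, the carriers' positions and the random choice among carriers. So the group of the bundle it keeps is uniform. Since $\beta k\le n'$, after loading it holds a bundle involving a given flow with probability at least $c\beta k/n$.

During unloading, by symmetry, a given carrier and destination are picked together in one epoch with probability at least $m^2/(2n^2)$. They are therefore picked at least once with probability at least $c$, independently of the loading.

Different carriers hold different bundles. Summing over the carriers, each flow receives at least $c\beta k$ distinct bundles per cycle in expectation. A cycle lasts $\beta k+m^2\le n$ epochs, and the cycles are i.i.d. The law of large numbers completes the proof. ∎

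## Appendix E: Proof of Theorem 2

Put $\xi=n/(B_r\tau^3)$. Since $T_c\le1$, we may assume that $\xi$ exceeds a large constant. Let $K_0=B_r\tau$ and $K=\lceil K_0\sqrt\xi\,\rceil$. Then $K\tau^2/n\le2/\sqrt\xi$.

Choose $K$ node-disjoint flows, and number them in a uniformly random order independent of everything else. Entropies are measured in packets. They are conditioned on this numbering, the seed, all positions, and the messages of all other flows. In particular, the own messages of the $K$ destinations are conditioned on.

Consider a scheme lasting $N$ epochs. Let $W_i$ be message $i$, and let $Y_i$ be everything its destination receives. Write $Y_{i,t}$ and $Y_i^{<t}$ for the parts received in and before epoch $t$. By Fano's inequality, $I(W_i;Y_i)\ge R$ for some $R=(1-o(1))B_s$.

*Step 1: a recursion.* Put $H_i=H(Y_{[i]}\mid W_{[i]})$. The messages are independent, so

$$H_{i+1}+R\le H(Y_{[i+1]}\mid W_{[i]}).\tag{16}$$

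For a fixed $t$, write $V_i=(W_i,Y_i^{<t})$ and

$$\Delta_{i,t}=I\big(Y_{i+1,t};W_{i+1}\mid V_{[i]},Y_{[i],t},Y_{i+1}^{<t}\big).$$

Expand the right side of (16) over epochs by the chain rule. Its $t$-th term is at most

$$H(Y_{[i],t}\mid V_{[i]})+H(Y_{i+1,t}\mid V_{[i+1]},Y_{[i],t})+\Delta_{i,t}.$$

The random numbering makes the indices exchangeable. Dropping flow 1 from the conditioning and renumbering gives

$$H(Y_{i+1,t}\mid V_{[i+1]},Y_{[i],t})\le H(Y_{i,t}\mid V_{[i]},Y_{[i-1],t})\le\frac1iH(Y_{[i],t}\mid V_{[i]}).$$

Since $\sum_tH(Y_{[i],t}\mid V_{[i]})=H_i$, we obtain

$$\frac{H_{i+1}}{i+1}+\frac R{i+1}\le\frac{H_i}i+\sum_t\frac{\Delta_{i,t}}{i+1}.\tag{17}$$

*Step 2: the error terms.* Fix $t$; positions in later epochs are irrelevant here. What a node receives in epoch $t$ is a function of the messages and start-of-epoch relay buffers of the nodes within distance $\tau$. By Section II-C, this function depends on current positions only within distance $2\tau$.

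Let $\omega$ be the configuration in epoch $t$, and let $z$ be an independent uniform cell, on which we also condition. Let $M$ be the start-of-epoch relay buffer contents of the nodes within distance $\tau$ of $z$. The expected number of these nodes is at most $\bar d(2\tau+1)^2$, so $H(M)\le CB_r\tau^2$.

Form $\omega_i$ from $\omega$ by moving destination $i+1$ to $z$. It has the same law as $\omega$ and is independent of the past. We may therefore evaluate $\Delta_{i,t}$ under $\omega_i$.

Except with probability $CK\tau^2/n\le C/\sqrt\xi$, both of the following hold:

- the old and new cells of destination $i+1$ are more than $2\tau$ away from destinations $1,\dots,i$;
- none of the $K$ sources is within distance $\tau$ of $z$.

In this event, $Y_{[i],t}$ is the same under $\omega$ and $\omega_i$. Moreover, under $\omega_i$, the variable $Y_{i+1,t}$ is a function of $M$ and the destination's own relay buffer. That buffer is a function of $Y_{i+1}^{<t}$.

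In the exceptional event, we bound the information by $\tau$. Hence

$$\Delta_{i,t}\le\frac{C\tau}{\sqrt\xi}+I\big(M;V_{i+1},Y_{i+1,t}\mid V_{[i]},Y_{[i],t}\big),\tag{18}$$

where the last term is evaluated under $\omega$. The variable $M$ does not depend on $i$. By the chain rule, these last terms sum over $i$ to at most $H(M)$.

*Step 3: summation.* Put $S=\sum_{i=K_0}^{K-1}1/(i+1)$, so that $S\ge\frac12\ln\xi-\ln2$. Sum (17) over the same range. Using $H_{K_0}/K_0\le N\tau$ and (18), we get

$$RS\le N\tau+\frac{CN\tau S}{\sqrt\xi}+\frac{CNB_r\tau^2}{K_0}.$$

Divide by $N\tau S$ and let $N\to\infty$. This gives $T_c\le C/S+C/\sqrt\xi$, which implies (9). ∎

## Appendix F: Proof of Theorem 3

Fix an epoch and an integer $\lambda\ge1$. For each packet first delivered in this epoch, trace the delivered copy back to a node that held it at the start of the epoch. There are three cases.

1. That node is more than $\lambda$ away from the destination. Then the packet is received more than $\lambda$ times during the epoch. There are at most $n\tau$ receptions, so there are at most $n\tau/\lambda$ such packets.
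2. The copy is in a relay buffer within distance $\lambda$ of the destination. There are at most $nB_r$ stored copies, and their identities are independent of the new positions. The expected number of such packets is at most $nB_r(2\lambda+1)^2/m^2$.
3. The copy is at its source, within distance $\lambda$ of the destination. A destination receives at most $\tau$ packets, so the expected number is at most $n\tau(2\lambda+1)^2/m^2$.

Dividing the total by $n\tau$ gives

$$T\le\frac1\lambda+C\lambda^2\,\frac{B_r+\tau}{n\tau}.$$

If $B_r+\tau\le n\tau$, take $\lambda=\lceil(n\tau/(B_r+\tau))^{1/3}\rceil$. Otherwise (10) follows from $T\le1$. ∎
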